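\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newcommand*{\QEDB}{\null\nobreak\hfill\ensuremath{\square}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

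\title{\LARGE \bf
An exact condition on $CB$ for Brockett decentralized stabilization\\ of unknown plants by a single time-varying gain}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study Brockett's decentralized stabilization problem when the plant $(A,B,C)$, including its order, is unknown, except that the product $CB$ lies in a given set $\cG$. We prove that a single block-diagonal gain $K(t)$, fixed in advance, stabilizes all stabilizable and detectable plants of this kind if and only if the matrices in $\cG$ are block irreducible, have rank at least two, and have block-diagonal parts whose convex hull excludes zero. No minimum-phase condition, controller state or adaptation is involved. The gain can be chosen so that each plant has the best decay exponent that its uncontrollable and unobservable modes allow. It must be unbounded, although it can grow arbitrarily slowly, and stability cannot be uniform in the initial time unless $B$ has full row rank. We also treat compact families of minimal plants whose products $CB$ are block irreducible, have constant rank at least two, and have nonzero block-diagonal part. Such a family has a common periodic stabilizing gain exactly when one constant block-diagonal gain makes all closed-loop traces negative. The results are existence theorems and give no bounds on transients.
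\end{abstract}

\section{Introduction}
The decentralized stabilization problem of Brockett \cite{brockett} concerns the system
\begin{align} \label{eq:brockett}
    \dot x(t) = \Big(A+\sum_{i=1}^N B_iK_i(t)C_i\Big)x(t)
\end{align}
with constant matrices $A,B_i,C_i$. It asks when the gains $K_i(t)$ can be chosen to make \eqref{eq:brockett} asymptotically stable.

Sun \cite{sun} gave a sufficient condition in terms of the product $CB$ of the stacked output and input matrices. The same paper raised the case of unknown system matrices and suggested adaptive gains for it. Here we determine exactly what must be known about $CB$ for one non-adaptive gain to stabilize every stabilizable and detectable plant.

\subsection{Background and relevant literature}
For a known plant, deciding whether a constant stabilizing output gain exists is NP-hard \cite{ahmadi,lofberg}. Periodic gains were studied in \cite{leonov,moreau,allwright}, mainly for single-input single-output or low-order plants; see the survey \cite{shumafov}. Every known minimal plant can be stabilized if delayed outputs are also fed back \cite{zhang}. Under a decentralization constraint, fixed modes obstruct time-invariant controllers \cite{wang}, and time-varying controllers with memory remove some of them \cite{anderson,gong}. For diagonal memoryless gains, \cite{sun} shows that all sufficiently large gains stabilize a minimum-phase plant whose product $CB$ is a Hurwitz H-matrix.

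For an unknown plant, the classical tool is nonlinear adaptation. It uses either the minimum-phase property \cite{byrnes} or a search through the controllers of a given order \cite{martensson}. Linear periodic controllers with memory can handle finite families \cite{kpt} and suitable compact families \cite{miller}. In discrete time, robust stabilization can require feedback that is both nonlinear and dynamic \cite{shakouri}.

The closest results on plant-independent \emph{memoryless} gains come from high-gain theory. A scalar gain that increases to infinity stabilizes all minimum-phase plants with Hurwitz $CB$ \cite{ilchmann}. Increasing diagonal gains do the same under an H-matrix condition when the whole state is measured and actuated \cite{srlr}. These arguments do not apply to unstable zero dynamics.

\subsection{Solutions proposed in this paper}
Suppose that $CB$ is known to lie in a set $\cG$. Theorem~\ref{thm:main} states that one gain stabilizes all stabilizable and detectable plants consistent with this information if and only if
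\begin{itemize}
\item each matrix in $\cG$ is block irreducible and has rank at least two; and
\item zero is not a convex combination of the block-diagonal parts of matrices in $\cG$.
\end{itemize}
For example, one diagonal gain stabilizes every stabilizable and detectable plant for which $CB$ is irreducible, has rank at least two and has negative trace. The order, the poles and the zeros are arbitrary, and no parameter bounds are needed.

The main step is Theorem~\ref{thm:compact}. For compact families of minimal plants satisfying Assumption~\ref{ass:family} below, it reduces simultaneous stabilization to linear inequalities on the trace. To our knowledge both theorems are new.

The proof builds on three known ideas: the saturation technique of Jurdjevic and Kupka \cite{jurdjevic}, the use of Lie brackets with polynomial approximation in ensemble control \cite{li,agrachev}, and the equalization of exponents by fast rotation \cite{meerkov,arnold}. The difficulty is to produce rotations of the whole state space from local gains, for all plants at once.

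Section~\ref{sec:formulation} states the problem, and Section~\ref{sec:preliminary} constructs these rotations. Section~\ref{sec:main} proves the two theorems. Section~\ref{sec:discussion} establishes the unavoidable cost of plant independence and compares the results with earlier ones. Section~\ref{sec:conclusion} concludes.

\section{Problem formulation} \label{sec:formulation}
We fix the number $N\geq1$ of control stations and their sizes $m_i,p_i\geq1$. A \emph{plant} is a real system
\begin{align} \label{eq:plant}
    \dot x = Ax+\sum_{i=1}^N B_iu_i, \qquad y_i=C_ix,
\end{align}
with $u_i\in\R^{m_i}$, $y_i\in\R^{p_i}$ and $x\in\R^n$. The order $n$ may depend on the plant. Stacking the $B_i$ and the $C_i$ gives $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$, and we write $\theta=(A,B,C)$.

Let $\cK$ be the space of block-diagonal $m\times p$ matrices with blocks of size $m_i\times p_i$. A \emph{gain} is a measurable, locally bounded function $K:[0,\infty)\to\cK$. The feedback $u=K(t)y$ gives
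\begin{align} \label{eq:closed}
    \dot x=(A+BK(t)C)x,
\end{align}
whose transition matrix is denoted by $\Phi(t,s)$. The gain \emph{stabilizes} the plant if $\Phi(t,0)\to0$ as $t\to\infty$, which is asymptotic stability of \eqref{eq:closed}.

Let $\alpha(\theta)$ be the largest real part of an uncontrollable or unobservable eigenvalue, with $\alpha(\theta)=-\infty$ for a minimal plant. Thus $\alpha(\theta)<0$ exactly when the plant is stabilizable and detectable.

\begin{definition}
Partition $G\in\R^{p\times m}$ into blocks $G_{il}\in\R^{p_i\times m_l}$. Its \emph{block-diagonal part} is $\Delta(G)=(G_{11},\dots,G_{NN})$. We call $G$ (block) \emph{irreducible} if the graph on the stations with an arc $l\to i$ whenever $G_{il}\neq0$ is strongly connected. For $N=1$ every matrix is irreducible. \QEDB
\end{definition}

\begin{problem} \label{prob:main}
Characterize the sets $\cG\subset\R^{p\times m}$ for which one gain stabilizes every stabilizable and detectable plant with $CB\in\cG$.
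\end{problem}

We solve this problem with no assumption on $\cG$. Along the way we study \emph{compact families} $\cP$, meaning finite disjoint unions of compact sets of plants of fixed order, that satisfy the following assumption.

\begin{assumption} \label{ass:family}
Every plant in $\cP$ is minimal, with $CB$ irreducible and $\Delta(CB)\neq0$. The rank $r$ of $CB$ is at least two and is locally constant on $\cP$.
\end{assumption}

\begin{remark}
The setting of \cite{sun} is $m_i=p_i=1$ with $CB$ nonsingular. There the rank requirement holds whenever there are at least two stations.
\end{remark}

\section{Preliminaries and supporting results} \label{sec:preliminary}
\subsection{Notations}
We write $\|\cdot\|$ for the spectral norm, $\rho$ for the spectral radius, and $(\ad X)Y=[X,Y]=XY-YX$. Columns $v_a$ and rows $w_a$, $1\leq a\leq k$, form a \emph{biorthogonal system} of size $k$ if $w_bv_a=\delta_{ab}$.

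Two standard facts are used. First, the powers of the matrices in a compact set on which $\rho<1$ decay exponentially, uniformly on that set. Second, Liouville's formula gives
\begin{align} \label{eq:liouville}
    \log\det\Phi(t,0)=t\tr A+\int_0^t\tr(K(s)CB)\,ds .
\end{align}
For $K\in\cK$, the number $\tr(KG)$ is a linear function of $\Delta(G)$, and every linear function of $\Delta(G)$ has this form.

Throughout this section $\cP$ is a compact family. A \emph{field} is a continuous function that assigns a real $n\times n$ matrix to each plant of order $n$ in $\cP$. The fields form a Banach algebra under the supremum norm, and $A$ is itself a field. For a linear space $\cH$ of fields, $\cH_\theta$ is the space of their values at $\theta$.

\subsection{Channels and irreducible matrices}
A \emph{channel} is a product $P_j=b_jc_j$ of a column of some $B_i$ and a row of the corresponding $C_i$. There is one channel for each free entry of the gain, and $BKC$ is the combination of the channels with these entries as coefficients. The numbers $g_j=c_jb_j=\tr P_j$ are the entries of $\Delta(CB)$.

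\begin{lemma} \label{lem:graph}
Let $CB$ be irreducible. A subspace that is invariant under all channels and is not contained in $\ker C$ contains $\im B$. Dually, a space of rows that is invariant under all channels and contains a row $\eta$ with $\eta B\neq0$ contains the rows of $C$. \QEDB
\end{lemma}
\begin{proof}
If the subspace contains $\xi$ with $C_i\xi\neq0$, it contains $B_iK_iC_i\xi$ for every $K_i$, and hence $\im B_i$. If also $C_lB_i\neq0$, the same argument applied to a column of $B_i$ shows that it contains $\im B_l$. Irreducibility gives all stations. The dual statement follows by transposition.
\end{proof}

\subsection{Closed-loop matrices attainable by fast switching}
Let $\cR_t$ be the closure of the set of fields $\Phi(t,0)$ produced by piecewise constant gains, the same gain being applied to every plant. Concatenation gives $\cR_s\cR_t\subset\cR_{s+t}$. Define
\begin{align*}
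    \cV&=\{X:\ e^{tX}\in\cR_t\ \text{for all } t>0\},\\
    \cL&=\{Y:\ \cV+\R Y\subset\cV\}.
\end{align*}
The next lemma is the saturation argument of \cite{jurdjevic}, written for fields and with the elapsed time retained.

\begin{lemma} \label{lem:saturate}
The set $\cV$ is closed and convex and contains $A+BKC$ for all $K\in\cK$. A field belongs to $\cL$ if and only if it is annihilated by every continuous linear functional that is bounded above on $\cV$. Moreover, $\cL$ is a closed Lie algebra containing the channels, and $e^Y\cV e^{-Y}=\cV$ for $Y\in\cL$. \QEDB
\end{lemma}
\begin{proof}
Constant gains give $A+BKC\in\cV$. Closedness follows from continuity of the exponential, and convexity from
\[
 \big(e^{\lambda tX/k}e^{(1-\lambda)tX'/k}\big)^k\to e^{t(\lambda X+(1-\lambda)X')},\quad 0<\lambda<1 .
\]
By the Hahn--Banach theorem, $\cV$ is the intersection of the closed half-spaces containing it. This proves the description of $\cL$. In particular $\cL$ is a closed subspace, and it contains $P_j$ because $A+\R P_j\subset\cV$.

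For $X\in\cV$, $Y\in\cL$ and $0<2\delta<t$, we have $X\pm Y/\delta\in\cV$, so
\[
 e^{\delta X+Y}e^{(t-2\delta)X}e^{\delta X-Y}\in\cR_t .
\]
Letting $\delta\to0$ gives $e^YXe^{-Y}\in\cV$. Conjugation by $e^{sY}$ therefore maps $\cV$ onto itself, and so preserves $\cL$. Differentiating at $s=0$ gives $[Y,\cL]\subset\cL$.
\end{proof}

An \emph{averaging operator} is a finite convex combination of maps $X\mapsto HXH^{-1}$, where each $H$ is a product of exponentials of elements of $\cL$. Such an operator is bounded, acts pointwise in $\theta$, preserves the trace, and maps $\cV$ into $\cV$. A composition of averaging operators is again one.

\subsection{Frames and rotations}
\begin{definition}
Let $\cH$ be a closed Lie algebra of fields and let $k\geq2$. A \emph{frame} of size $k$ in $\cH$ at $\theta_0$ is a collection of fields $E_{ab}\in\cH$, with $1\leq a,b\leq k$ and $a\neq b$, such that at each $\theta$ near $\theta_0$ we have $E_{ab}=v_aw_b$ for a biorthogonal system. \QEDB
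\end{definition}

These identities must hold exactly on a neighborhood. This will allow us to compose finitely many local operations without accumulating errors.

\begin{lemma} \label{lem:frame}
Let $\cH$ be a closed Lie algebra of fields. Let $P=bc$, with a continuous column $b$ and a continuous row $c$, satisfy $[P,\cH]\subset\cH$. Suppose that $g=cb$ is nonzero at $\theta_0$, and set $v=b$ and $w=c/g$ near $\theta_0$. Suppose also that there is a biorthogonal system of size $k\geq2$ with $v_1=v(\theta_0)$, $w_1=w(\theta_0)$ and
\[
 v_aw_1,\ v_1w_a\in\cH_{\theta_0},\qquad a=2,\dots,k .
\]
Then $\cH$ has a frame of size $k$ at $\theta_0$. \QEDB
\end{lemma}
\begin{proof}
Since $P^2=gP$, every polynomial $h$ satisfies
\begin{align} \label{eq:calculus}
 (\ad P)^2h(\ad P)X={}&h(g)\,PX(gI-P)\nonumber\\
 &+h(-g)\,(gI-P)XP .
\end{align}
For $X\in\cH$, the Weierstrass theorem shows that the right side belongs to $\cH$ for every continuous $h$. Choose $h$ supported in a half-line that excludes zero, with $h(s)=s^{-2}$ near $g(\theta_0)$ or near $-g(\theta_0)$. We obtain fields in $\cH$ that equal $vwX(I-vw)$ and $(I-vw)Xvw$, respectively, near $\theta_0$. At every point of $\cP$, these fields have square zero and rank at most one.

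Let $\mathcal X$ consist of the continuous columns $x$, defined near $\theta_0$, such that $wx=0$ and $xw$ agrees near $\theta_0$ with some $U\in\cH$. Let $\mathcal Y$ consist likewise of the rows $y$ such that $yv=0$ and $vy$ agrees near $\theta_0$ with some $V\in\cH$. By the preceding paragraph, there are $x_a\in\mathcal X$ and $y_a\in\mathcal Y$ with values $v_a$ and $w_a$ at $\theta_0$, for $a\geq2$. Also, $U$ can always be chosen with square zero and rank at most one everywhere.

For such $U$ and $V$, put $f=\tr(UV)$. Then $[[U,V],U]=2fU$. Iteration and polynomial approximation give $h(f)U\in\cH$ for all continuous $h$. Since $f=yx$ near $\theta_0$, it follows that $x/(yx)\in\mathcal X$ whenever $yx\neq0$ at $\theta_0$.

If $yx=1$ near $\theta_0$, then $[U,V]=xy-vw$ there. For $x'\in\mathcal X$ and $y'\in\mathcal Y$ we then have
\begin{align*}
 2x'w-[xy-vw,\,x'w]&=\big(x'-(yx')x\big)w,\\
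 2vy'+[xy-vw,\,vy']&=v\big(y'-(y'x)y\big).
\end{align*}
Thus every step of Gram--Schmidt biorthogonalization can be performed inside $\mathcal X$ and $\mathcal Y$. Apply it to the $x_a,y_a$. All pivots equal one at $\theta_0$, so we obtain $y_bx_a=\delta_{ab}$ on a neighborhood. Take $E_{a1}$ and $E_{1a}$ in $\cH$ agreeing locally with $x_aw$ and $vy_a$, and put $E_{ab}=[E_{a1},E_{1b}]$ for distinct $a,b\geq2$.
\end{proof}

Let $\cF\subset\cL$ be the closed Lie algebra generated by the channels. Let $\cF'\subset\cF$ be the closed span of their iterated brackets of length at least two. The next lemma uses only the continuity of $B$ and $C$, so it applies equally to the channels of any other continuous pair of the same sizes.

\begin{lemma} \label{lem:channels}
Suppose that at $\theta_0$ the matrix $CB$ is irreducible, has rank $r\geq2$, and satisfies $\Delta(CB)\neq0$. Then $\cF'$ has a frame of size $r$ at $\theta_0$. \QEDB
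\end{lemma}
\begin{proof}
All matrices are evaluated at $\theta_0$. Choose a channel $P=bc$ with $g=cb\neq0$, and put $v=b$, $w=c/g$ and
\[
 \mathcal X_0=\{x\in\ker w:\ xw\in\cF'_{\theta_0}\}.
\]
By \eqref{eq:calculus}, $(I-vw)Mv\in\mathcal X_0$ whenever $M$ is a channel or belongs to $\cF'_{\theta_0}$. Taking $M=P_j$ gives $(I-vw)P_jv\in\mathcal X_0$. Taking $M=[P_j,xw]$ with $x\in\mathcal X_0$ gives
\[
 (I-vw)P_jx-(wP_jv)x\in\mathcal X_0 .
\]
Hence $\R v+\mathcal X_0$ is invariant under all channels, and it contains $\im B$ by Lemma~\ref{lem:graph}. So $xw\in\cF'_{\theta_0}$ for all $x\in\im B$ with $wx=0$. Dually, $vy\in\cF'_{\theta_0}$ for all $y$ in the row space of $C$ with $yv=0$.

The pairing between this row space and $\im B$ has rank $r$. Therefore $(v,w)$ extends to a biorthogonal system of size $r$ in these spaces, and Lemma~\ref{lem:frame} applies.
\end{proof}

A frame of size $k$ in $\cL$ gives an averaging operator as follows. Near its base point, the fields $\exp(\frac{\pi}{2}(E_{ab}-E_{ba}))$ generate the group $\Gamma_k$ of signed permutation matrices of determinant one. This group acts on the span of the $v_a$ and fixes the common kernel of the $w_a$. Represent each group element by one word in these fields, using the empty word for the identity. The mean of the corresponding conjugations is the \emph{average of the frame}. Since $\Gamma_k$ fixes no nonzero vector of $\R^k$, its elements sum to zero.

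\subsection{From the channels to the whole state space}
Assumption~\ref{ass:family} is in force in this subsection. We first isolate the part of the state on which the gains act directly. When $CB$ is nonsingular, the projection $\Pi$ below is $B(CB)^{-1}C$, as in the coordinate change of \cite{sun}, and $S_j=0$.

\begin{lemma} \label{lem:center}
There is an idempotent field $\Pi$ of rank $r$, with $C\Pi B=CB$, that has the following properties.
\begin{itemize}
\item[(a)] For each $j$, $\cL$ contains a field $Z_j=(g_j/r)\Pi+S_j$ with $S_j^2=\Pi S_j=S_j\Pi=0$.
\item[(b)] At every point, $\cL$ has a frame of size $r$ whose members satisfy $E_{ab}=\Pi E_{ab}\Pi$ on all of $\cP$. \QEDB
\end{itemize}
\end{lemma}
\begin{proof}
At each plant write $G=CB$ and define
\begin{align*}
 \cA&=\{BKC:\ K\in\R^{m\times p}\},\\
 \cS&=\{S\in\cA:\ CS=0,\ SB=0\},\\
 \cW&=\{W\in\cA:\ CWB=G\}.
\end{align*}
The algebra $\cA$ contains $\cF_\theta$, and $\cS\cA=\cA\cS=0$. If $W=BKC\in\cW$, then $GKG=G$. Direct multiplication shows that $W^2$ is then an idempotent of rank $r$ in $\cW$, and that $W-W^2\in\cS$. Every idempotent $Q\in\cW$ satisfies $(I-Q)\cA(I-Q)\subset\cS$.

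Take a frame in $\cF'$ at $\theta_0$ from Lemma~\ref{lem:channels}, and put $Q=\sum_av_aw_a$ near $\theta_0$. The $v_a$ lie in $\im B$ and the $w_a$ lie in the row space of $C$. Because the rank of $G$ is locally constant, this system exhausts the rank of the pairing of these two spaces. Hence $C(I-Q)B=0$, that is, $Q\in\cW$. With $r=r(\theta_0)$, consider the Casimir operator
\[
 \Omega=\sum_{a\neq b}\ad E_{ab}\,\ad E_{ba}
 +\frac1r\sum_{a<b}\big(\ad[E_{ab},E_{ba}]\big)^2 .
\]
Near $\theta_0$ it acts as $2r$ on traceless matrices of the form $QXQ$, and as $r-1/r$ on $QX(I-Q)$ and $(I-Q)XQ$. It annihilates $Q$ and $(I-Q)X(I-Q)$. Therefore the operator
\[
 \mathsf T=\Big(\mathrm{id}-\frac{\Omega}{2r}\Big)\Big(\mathrm{id}-\frac{\Omega}{r-1/r}\Big)
\]
maps $\cF$ into $\cF$, and near $\theta_0$ it satisfies
\begin{align} \label{eq:local}
 \mathsf TX\in\frac{\tr X}{r}\,Q+\cS\qquad(X\in\cA).
\end{align}
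At every point of $\cP$, the operator $\mathsf T$ preserves $\cA$ and the trace, and fixes each element of $\cS$. It also preserves $\cW$, because $C[Y,X]B=0$ whenever $X,Y\in\cA$ and $CXB\in\{G,0\}$.

Cover $\cP$ by finitely many neighborhoods on which \eqref{eq:local} holds, with operators $\mathsf T_1,\dots,\mathsf T_s$, and put $Z_j=\mathsf T_s\cdots\mathsf T_1P_j\in\cF$. At any given plant one factor satisfies \eqref{eq:local}. Consequently $Z_j\in(g_j/r)W+\cS$ for some $W\in\cW$ that does not depend on $j$. Put $\Pi=W^2$. Then $Z_j=(g_j/r)\Pi+S_j$ with $S_j\in\cS$. The function $\sigma=\sum_jg_j^2/r^2$ is continuous and positive, and $\sum_jZ_j^2=\sigma\Pi$. So $\Pi$ is continuous, which proves (a).

Write $\bar\Pi=I-\Pi$ and $X^o=\Pi X\bar\Pi+\bar\Pi X\Pi$. For $X\in\cF$,
\[
 \sum_j(\ad Z_j)^2X=\sigma X^o .
\]
Thus $\sigma^kP_j^o\in\cF$ for all $k\geq1$, and $P_j^o\in\cF$ by polynomial approximation. The field $P_j-P_j^o\in\cF$ differs from $\Pi P_j\Pi$ by a field with values in $\cS$. Hence $\cF$ contains all brackets of length at least two of the fields $\Pi P_j\Pi$. These fields are the channels of the pair $(\Pi B,C\Pi)$, and $(C\Pi)(\Pi B)=G$. Lemma~\ref{lem:channels} for this pair gives (b).
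\end{proof}

We keep the notation $\bar\Pi$ and $X^o$, and call $X$ \emph{off-diagonal} if $X=X^o$. The next lemma turns the coupling between $\im\Pi$ and $\ker\Pi$ into a control direction. Conjugation by $e^{tZ_j}$ amplifies this coupling at a rate that varies with the plant, so no single rescaling has a useful limit in general. We use duality instead.

\begin{lemma} \label{lem:coupling}
For every $X\in\cV$ and $\theta\in\cP$, the values at $\theta$ of $\Pi X\bar\Pi$ and $\bar\Pi X\Pi$ belong to $\cL_\theta$. \QEDB
\end{lemma}
\begin{proof}
The average of a frame from Lemma~\ref{lem:center}(b) maps off-diagonal fields to off-diagonal fields, and makes them vanish near its base point. Composing such averages over a finite cover gives an averaging operator $\mathsf M$ that annihilates every off-diagonal field. The identity occurs in it with positive weight, so $\mathsf M=\omega\,\mathrm{id}+(1-\omega)\mathsf M'$ with $0<\omega<1$ and an averaging operator $\mathsf M'$. On off-diagonal fields, $\mathsf M'$ is multiplication by $-\kappa$, where $\kappa=\omega/(1-\omega)>0$.

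Fix $j$ and write $Z=Z_j=\gamma\Pi+S$. For complex $z$ we have $e^{zZ}=e^{z\gamma}\Pi+\bar\Pi+zS$. Thus $e^{zZ}Xe^{-zZ}=D_z+O_z$, where
\begin{align*}
 D_z&=\Pi X\Pi+(\bar\Pi+zS)X(\bar\Pi-zS),\\
 O_z&=e^{z\gamma}\Pi X(\bar\Pi-zS)+e^{-z\gamma}(\bar\Pi+zS)X\Pi .
\end{align*}
For real $t$, both $D_t+O_t$ and $\mathsf M'D_t-\kappa O_t$ lie in $\cV$.

Let $\mu$ be a continuous linear functional that is bounded above on $\cV$, and extend it complex-linearly. Then $F(z)=\mu(O_z)$ is an entire function of exponential type. The two memberships just noted give $|F(t)|\leq c(1+t^2)$ on the real axis, for some constant $c$. Since $\gamma$ is real, a bound of the same form holds on the imaginary axis.

Subtract from $F$ its Taylor polynomial of degree two and divide by $z^3$. The result is entire, has exponential type, and tends to zero along both axes. It is bounded by the Phragm\'en--Lindel\"of principle in each quadrant, so it is zero. In particular,
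\[
 \mu\big((\ad Z)^3X^o\big)=F'''(0)=0 .
\]
By Lemma~\ref{lem:saturate}, $(\ad Z)^3X^o\in\cL$.

Given $\theta$, choose $j$ with $\gamma(\theta)\neq0$. On off-diagonal matrices, the two blocks are the generalized eigenspaces of $\ad Z(\theta)$ for the distinct nonzero values $\pm\gamma(\theta)$. Each block of $X^o(\theta)$ is therefore obtained from $(\ad Z)^3X^o(\theta)$ by a polynomial in $\ad Z(\theta)$. Such polynomials preserve $\cL_\theta$.
\end{proof}

\begin{lemma} \label{lem:full}
At every $\theta\in\cP$, the algebra $\cL$ has a frame whose size is the order $n$ of the plant. \QEDB
\end{lemma}
\begin{proof}
Work at $\theta$, and define the subspace
\[
 R=\{x\in\ker\Pi:\ xy\in\cL_\theta\ \text{for all rows } y=y\Pi\}.
\]
By Lemma~\ref{lem:center}(b), $\cL_\theta$ contains every traceless $H=\Pi H\Pi$. Since $r\geq2$, products of these matrices span all matrices of the form $\Pi H\Pi$. If $U=\bar\Pi U\Pi\in\cL_\theta$, then $[U,H]=UH$. It follows that $\im U\subset R$.

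Let $X\in\cV$. Lemma~\ref{lem:coupling} gives $\im(\bar\Pi X\Pi)\subset R$. Next take $x\in R$, a nonzero row $y=y\Pi$, and $Y\in\cL$ with $Y(\theta)=xy$. Apply Lemma~\ref{lem:coupling} to $e^{tY}Xe^{-tY}$ and differentiate at $t=0$. This gives
\[
 x\,(yX\Pi)-(\bar\Pi Xx)\,y\in\cL_\theta .
\]
The first term lies in $\cL_\theta$, so $\bar\Pi Xx\in R$. Hence $\im\Pi\oplus R$ is invariant under $X(\theta)$.

Taking $X=A$ and $X=A+P_j$ shows that this space is invariant under $A$ and all channels. Since $C\Pi\neq0$, it contains $\im B$ by Lemma~\ref{lem:graph}. Controllability gives $R=\ker\Pi$, so $\cL_\theta$ contains every matrix $\bar\Pi U\Pi$. The dual argument, using observability, gives every matrix $\Pi U\bar\Pi$.

Brackets of these two kinds of matrices are traceless and block diagonal, and their $\bar\Pi$-blocks span all matrices $\bar\Pi U\bar\Pi$. Together with the traceless $\Pi H\Pi$, this shows that $\cL_\theta$ contains every traceless matrix. Now apply Lemma~\ref{lem:frame} with $\cH=\cL$, $k=n$, and a channel with $g_j(\theta)\neq0$.
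\end{proof}

\section{Main result} \label{sec:main}
We begin with compact families, for which the trace is the only obstruction.

\begin{theorem} \label{thm:compact}
Let $\cP$ be a compact family satisfying Assumption~\ref{ass:family}.
\begin{itemize}
\item[(i)] For every $K_0\in\cK$, $T>0$ and $\varepsilon>0$, there is a smooth $T$-periodic gain, vanishing near the multiples of $T$, such that every plant in $\cP$ satisfies
\begin{align} \label{eq:rate}
 \frac1T\log\rho\big(\Phi(T,0)\big)\leq\frac{\tr(A+BK_0C)}{n}+\varepsilon .
\end{align}
\item[(ii)] One gain stabilizes all plants in $\cP$ if and only if some constant $K_0\in\cK$ satisfies
\begin{align} \label{eq:trace}
 \tr(A+BK_0C)<0\quad\text{for all }(A,B,C)\in\cP .
\end{align}
In that case a smooth periodic gain gives exponential stability, uniformly in the plant and the initial time. \QEDB
\end{itemize}
\end{theorem}
\begin{proof}
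(i) Cover $\cP$ by finitely many neighborhoods belonging to frames from Lemma~\ref{lem:full}, and let $\mathsf M$ be the composition of their averages. Then
\[
 X=\mathsf M(A+BK_0C)\in\cV .
\]
We claim that, at each plant, every eigenvalue of $X$ has real part $\tau=\tr(A+BK_0C)/n$.

At the given plant, one factor of $\mathsf M$ is the exact average over $\Gamma_n$ in some basis. Its output commutes with $\Gamma_n$ and has trace $n\tau$. If $n\geq3$, commutation with the sign changes forces this output to be diagonal, and commutation with the remaining elements forces it to be $\tau I$. The later factors do not change it.

If $n=2$, the output is $\tau I+\beta J$ in that basis, where $\beta$ is real and $J$ is the rotation by $\pi/2$. The later factors average conjugations by matrices $H$ with $\det H>0$, and $HJH^{-1}=HH^TJ/\det H$. Hence $X=\tau I+\beta QJ$ with $Q$ symmetric and positive definite. The eigenvalues of $QJ$ are purely imaginary, which proves the claim.

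Thus $e^{TX}\in\cR_T$ has spectral radius $e^{T\tau}$. The spectral radius is uniformly continuous on bounded sets of matrices, so some piecewise constant gain on $[0,T]$ satisfies \eqref{eq:rate} with $\varepsilon/2$. By Gr\"onwall's inequality, the field $\Phi(T,0)$ depends continuously on the gain in the $L^1$ norm. Approximate the gain by a smooth one with compact support in $(0,T)$, and extend it periodically.

(ii) If \eqref{eq:trace} holds, then (i) and compactness give a periodic gain with $\rho(\Phi(T,0))<1$ on $\cP$. This implies the stated uniform stability.

Conversely, suppose that one gain stabilizes every plant. Let $\Lambda$ be the convex hull of the points $(\tr A,\Delta(CB))$ of the family, which is compact. It contains no point $(a,0)$ with $a\geq0$. Otherwise a finite convex combination of the expressions \eqref{eq:liouville} would equal $at$, although each of them tends to $-\infty$. Strict separation of $\Lambda$ from this ray gives $\lambda\geq0$ and $\hat K\in\cK$ with
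\[
 \lambda\tr A+\tr(\hat KCB)<0\quad\text{on }\cP .
\]
By compactness we may increase $\lambda$ slightly, so that $\lambda>0$. Then $K_0=\hat K/\lambda$ satisfies \eqref{eq:trace}.
\end{proof}

We can now answer Problem~\ref{prob:main}.

\begin{theorem} \label{thm:main}
Let $\cG$ be any nonempty subset of $\R^{p\times m}$. There is a gain that stabilizes every stabilizable and detectable plant with $CB\in\cG$, of every order, if and only if
\begin{itemize}
\item[(C1)] every $G\in\cG$ is irreducible and has rank at least two;
\item[(C2)] zero is not in the convex hull of $\{\Delta(G):G\in\cG\}$.
\end{itemize}
Suppose these conditions hold, and let $\varphi:[0,\infty)\to(0,\infty)$ be nondecreasing and unbounded. Then the gain can be chosen smooth, with $\|K(t)\|\leq\varphi(t)$, so that every plant $\theta$ with $CB\in\cG$ satisfies
\begin{align} \label{eq:exponent}
 \lim_{t\to\infty}\frac1t\log\|\Phi(t,0)\|=\alpha(\theta).
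\end{align}
No gain gives a smaller exponent, even if it is designed for $\theta$ alone. \QEDB
\end{theorem}
\begin{proof}
\emph{Necessity of the rank condition.} Let $G\in\cG$ have rank at most one. Choose nonzero $e\in\R^p$ and $f\in\R^m$, with $G=ef^T$ if $G\neq0$. Consider
\[
 A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
 B=\begin{bmatrix}1\\0\end{bmatrix}f^T,\qquad C=ec,
\]
where $c=[1\ \ 0]$ if $G\neq0$ and $c=[0\ \ 1]$ if $G=0$. This plant is minimal and has $CB=G$. If $G=0$, then $\det\Phi(t,0)=1$ for every gain. If $G\neq0$, the closed loop is $\dot x_1=k(t)x_1+x_2$, $\dot x_2=x_1$, with $k=f^TKe$. The solution starting at $(1,1)$ stays positive, so $x_2$ increases. In neither case is the plant stabilized.

\emph{Necessity of irreducibility.} We use a quotient fixed mode in the sense of \cite{gong}. If $G\in\cG$ is reducible, the stations split into nonempty sets $\mathcal I,\mathcal J$ with $G_{il}=0$ for $i\in\mathcal I$ and $l\in\mathcal J$. Choose a nonzero $f\in\R^m$ supported on $\mathcal I$ and a nonzero $e\in\R^p$ supported on $\mathcal J$. The plant
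\[
 \dot\xi=f^Tu,\qquad \dot y=-y+e\xi+Gu,
\]
with output $y$, has $CB=G$. Its only eigenvalue other than $-1$ is zero, which is controllable and observable. Under any gain, $y(0)=0$ implies that the outputs and inputs of the stations in $\mathcal I$ remain zero. Then $\xi$ is constant, so the plant is not stabilized.

\emph{Necessity of (C2).} Assume (C1), and suppose that a convex combination $\sum_l\lambda_l\Delta(G_l)$ with $G_l\in\cG$ vanishes. A rank factorization of $G_l$, together with $A=0$, gives a minimal plant with $CB=G_l$. For any common gain, \eqref{eq:liouville} gives $\sum_l\lambda_l\log\det\Phi_l(t,0)=0$. These plants cannot all be stabilized.

\emph{Sufficiency, step 1: compact families.} Let $\mathcal D$ be the convex hull in (C2). Since $0\notin\mathcal D$, there is a nonzero linear function $\ell_1$ with $\ell_1\leq0$ on $\mathcal D$. Repeat this argument for $\mathcal D\cap\ker\ell_1$ inside $\ker\ell_1$, and continue. We obtain linear functions $\ell_1,\dots,\ell_q$ such that, for each $d\in\mathcal D$, some $\ell_i(d)$ is nonzero and the first nonzero one is negative. Choose $L_k\in\cK$ with
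\[
 \tr(L_kG)=\sum_{i=1}^qk^{q+1-i}\ell_i(\Delta(G)).
\]
For each $G\in\cG$, this tends to $-\infty$ as $k\to\infty$.

Let $\mathcal Q_k$ be the compact family of all plants with $n,\|A\|,\|B\|,\|C\|\leq k$. Let $\cP_k$ consist of those plants in $\mathcal Q_k$ for which
\begin{itemize}
\item the $n$th singular values of the controllability and observability matrices are at least $1/k$;
\item each nonzero singular value of $CB$, and the norm of each nonzero block of $CB$, is at least $1/k$;
\item $CB$ is irreducible, $\rank CB\geq2$, and $\tr(L_kCB)\leq-1$.
\end{itemize}
The second condition makes the rank and the block pattern of $CB$ locally constant. So $\cP_k$ is compact and satisfies Assumption~\ref{ass:family}. Every minimal plant with $CB\in\cG$ belongs to $\cP_k$ for all large $k$.

Apply Theorem~\ref{thm:compact}(i) with $T=1$ and with $K_0$ a large positive multiple of $L_k$. This gives a smooth $1$-periodic gain $K^{(k)}$, vanishing near the integers, whose transition matrix $\Phi^{(k)}$ satisfies
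\[
 \rho_k(\theta):=\rho\big(\Phi^{(k)}(1,0)\big)\leq e^{-k}\qquad(\theta\in\cP_k).
\]
If $\cP_k$ is empty, take $K^{(k)}=0$.

\emph{Step 2: nonminimal plants.} Let $\theta$ be any plant with $CB\in\cG$. Its Kalman decomposition makes \eqref{eq:closed} block triangular for all gains. One diagonal block is the closed loop of a minimal plant with the same $CB$. The other diagonal blocks are independent of the gain and carry the uncontrollable and unobservable eigenvalues. Hence every gain satisfies
\begin{align} \label{eq:lower}
 \liminf_{t\to\infty}\frac1t\log\|\Phi(t,0)\|\geq\alpha(\theta),
\end{align}
and for all large $k$ we have
\begin{align} \label{eq:radius}
 \rho_k(\theta)\leq\max\{e^{-k},e^{\alpha(\theta)}\}.
\end{align}

\emph{Step 3: concatenation.} As $\theta$ ranges over $\mathcal Q_k$, the matrices $\Phi^{(k)}(1,0)/(\rho_k(\theta)+e^{-k})$ form a compact set on which $\rho<1$. Their powers are uniformly bounded. So there is a constant $M_k\geq1$ with
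\begin{align} \label{eq:overshoot}
 \|\Phi^{(k)}(t,0)\|\leq M_k\big(\rho_k(\theta)+e^{-k}\big)^t
\end{align}
for all $t\geq0$ and $\theta\in\mathcal Q_k$. Choose integers $0<t_1<t_2<\cdots$ so large that
\[
 M_1\cdots M_k\leq e^{t_k/k},\qquad \sup_t\|K^{(k)}(t)\|\leq\varphi(t_k).
\]
Set $K=0$ on $[0,t_1)$ and $K=K^{(k)}$ on $[t_k,t_{k+1})$. This gain is smooth, satisfies $\|K(t)\|\leq\varphi(t)$, and does not depend on the plant.

Fix $\theta$ with $CB\in\cG$ and a real $\beta>\alpha(\theta)$. By \eqref{eq:radius}, there is $k_0$ such that $\theta\in\mathcal Q_k$ and $\rho_k(\theta)+e^{-k}\leq e^\beta$ for $k\geq k_0$. For such $k$ and $t\in[t_k,t_{k+1})$, \eqref{eq:overshoot} gives
\[
 \|\Phi(t,t_{k_0})\|\leq M_1\cdots M_k\,e^{\beta(t-t_{k_0})}\leq e^{t/k}e^{\beta(t-t_{k_0})}.
\]
Thus $\limsup_{t\to\infty}t^{-1}\log\|\Phi(t,0)\|\leq\beta$. Together with \eqref{eq:lower}, this proves \eqref{eq:exponent}. In particular, every plant with $CB\in\cG$ and $\alpha(\theta)<0$ is stabilized.
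\end{proof}

\begin{remark} \label{rem:consequences}
Theorem~\ref{thm:main} has the following consequences.
\begin{itemize}
\item For $N\geq2$ scalar stations, take $\cG$ to be the set of all irreducible matrices with rank at least two and negative trace. One diagonal gain then stabilizes all stabilizable and detectable plants with $CB\in\cG$. The minimal ones converge faster than every exponential.
\item Let the entries of $A,B,C$ be independent standard Gaussian variables. For every order $n\geq2$, the gain just described stabilizes the plant with probability $1/2$. Indeed, the plant is almost surely minimal, $CB$ almost surely satisfies (C1), and $\tr CB<0$ with probability $1/2$. No gain does better, because by \eqref{eq:liouville} it cannot stabilize both $(A,B,C)$ and $(-A,-B,C)$.
\item Let $N=1$ and append two integrators to the plant, each with its own input and output. This replaces $CB$ by $\text{blk-diag}(CB,I_2)$, and the set of all such matrices satisfies (C1) and (C2). Hence one linear time-varying controller of order two stabilizes every stabilizable and detectable plant with $m$ inputs and $p$ outputs. \QEDB
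\end{itemize}
\end{remark}

\section{Discussions and comparisons with other solutions} \label{sec:discussion}
\subsection{The cost of a plant-independent gain}
The gain in Theorem~\ref{thm:main} is unbounded, and \eqref{eq:exponent} gives no uniformity in the initial time. Neither feature can be removed by a better construction.

\begin{proposition} \label{prop:cost}
Suppose that a gain stabilizes every stabilizable and detectable plant with $CB=G$, for one fixed $G$. Then the gain is unbounded. Moreover, every plant with $CB=G$ and $\rank B<n$ satisfies $\sup_{t\geq s\geq0}\|\Phi(t,s)\|=\infty$. \QEDB
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:main}, $G\neq0$. A rank factorization of $G$, together with $A=\beta I$, gives a minimal plant. By \eqref{eq:liouville}, a bounded gain fails to stabilize it for large $\beta$.

Now suppose that $\|\Phi(t,s)\|\leq M$ for all $t\geq s\geq0$, for a plant $(A,B,C)$ as in the statement. Since $B$ and $C$ are nonzero, a generic $A_1$ makes $(A_1,B,C)$ minimal. For complex $z$, let $\Phi_z$ be the transition matrix of $zA_1+BK(t)C$. Gr\"onwall's inequality gives
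\[
 \|\Phi_z(t,0)\|\leq Me^{M\|zA_1-A\|t}.
\]
So the continuous subharmonic functions $\psi_t(z)=t^{-1}\log\|\Phi_z(t,0)\|$, $t\geq1$, have a common upper bound on $|z|\leq2$.

For $z\in[1,2]$ and every real $\beta$, the plant $(zA_1+\beta I,B,C)$ is minimal and hence stabilized. Therefore $\psi_t(z)\to-\infty$ on $[1,2]$. Let $\nu$ be the harmonic measure at $0$ of the disc $|z|<2$ slit along this segment. The slit has positive measure, so subharmonicity and Fatou's lemma give $\psi_t(0)\leq\int\psi_t\,d\nu\to-\infty$. However, a nonzero row $\eta$ with $\eta B=0$ satisfies $\eta\Phi_0(t,0)=\eta$. Thus $\psi_t(0)\geq0$, a contradiction.
\end{proof}

When bounded gains and uniform stability are required, the uncertainty must therefore be restricted further, as in Theorem~\ref{thm:compact}.

\subsection{Comparison with matrix conditions in the literature}
A Hurwitz matrix is nonsingular and has negative trace. A minimum-phase plant with nonsingular $CB$ is stabilizable and detectable. Hence the single diagonal gain of Remark~\ref{rem:consequences} stabilizes every plant covered by \cite{sun} that has at least two stations and an irreducible $CB$. It also stabilizes every stabilizable and detectable plant with
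\[
 CB=\begin{bmatrix}-1&2\\2&-1\end{bmatrix},
\]
wherever its zeros lie. This matrix is neither Hurwitz nor an H-matrix. In \cite{sun} the interaction between stations has to be dominated, whereas here it is what generates the rotations.

Theorem~\ref{thm:main} does not contain the result of \cite{sun}. That result allows reducible $CB$ and a single scalar station, and it applies to all sufficiently large positive gains. Our gains may change sign, and the stations need a common clock, although they exchange no measurements.

Condition \eqref{eq:trace} is the counterpart of the trace criterion for stabilization by vibration or noise \cite{meerkov,arnold}. In those works the perturbation is added directly to the state matrix. Theorem~\ref{thm:compact} shows that, under Assumption~\ref{ass:family}, decentralized output feedback is enough to equalize the exponents of a whole compact family. For a finite family satisfying this assumption, \eqref{eq:trace} is a linear feasibility problem. This contrasts with the NP-hardness of stabilization by constant gains for general plants \cite{ahmadi,lofberg}.

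\section{Conclusion} \label{sec:conclusion}
We have characterized the information about $CB$ under which one memoryless decentralized gain stabilizes all stabilizable and detectable plants. If irreducibility or the rank condition fails, some plant in the class cannot be stabilized even when it is known. The convexity condition (C2) is the only further condition needed when the plant is unknown. For compact families satisfying Assumption~\ref{ass:family}, a common periodic stabilizing gain exists exactly when the trace inequalities \eqref{eq:trace} are feasible.

The proofs rely on approximation and duality. They do not estimate the amplitude of the periodic gains or the size of the transients. Finding such estimates, and removing the constant-rank hypothesis from Theorem~\ref{thm:compact}, are left open.

\end{document}
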